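\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cs}{\mathcal C}
\newcommand{\Hcnn}{\mathcal H_{\mathrm{CNN}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Forward and Inverse Approximation Theory for Nonlinear Temporal Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Theory for Nonlinear Temporal Convolutional Networks}
\institute{}
\maketitle
\renewcommand*{\proofname}{Sketch of proof}

\begin{abstract}
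We characterize the nonlinear sequence relationships that dilated ReLU convolutional networks approximate efficiently, in mean square under Gaussian white noise. The criterion consists of the memory of the target and the singular values of certain matrices formed from its Wiener coefficients. We prove a Jackson-type estimate for every square-integrable target and a Bernstein-type inequality for networks with arbitrary weights. For Lipschitz targets at fixed accuracy, and for Volterra targets at all accuracies, the two results match up to polynomial equivalence. On these targets, convolutional networks also match every finite-precision recurrent model: a recurrence with $b$ bits of state can be replaced by a network of depth $O(\log T)$ and width polynomial in $b$ and $\log T$, where $T$ is the memory length. The exponents grow with the order of the nonlinearity, and we show that this growth is necessary.
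\keywords{Approximation \and Temporal convolutional networks \and Wiener chaos \and Recurrent networks.}
\end{abstract}

\section{Introduction}
A dilated convolutional network such as WaveNet \cite{wavenet} sees $T$ inputs with only $O(\log T)$ layers, and such networks often perform as well as recurrent ones \cite{bai}. One would like to know which relationships they can approximate with few channels, and whether these include the relationships that recurrent models handle well. Jiang, Li and Li \cite{jll} and Jiang and Li \cite{jl} studied these questions through forward and inverse approximation theorems. Both the targets and the networks in their theory are linear.

Here both are nonlinear. This removes the basic tool of the linear theory, since the number of channels no longer bounds the rank of the coefficient tensor. Our contributions are the following.
\textbf{1.} We define a spectrum for nonlinear targets and prove a Jackson-type estimate for ReLU networks, in which the width depends only polylogarithmically on the receptive field.
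\textbf{2.} We prove a Bernstein-type inequality, in which the size of a network bounds a nuclear norm. Together the two results give necessary and sufficient conditions for efficient approximation of Lipschitz targets and of Volterra targets.
\textbf{3.} We show that on such targets any finite-precision recurrent model can be replaced by a convolutional network whose size is polylogarithmic in the memory length. The converse is false, and so is the same statement for unrestricted targets.

The survey \cite{survey} gives general background, and Section~\ref{sec:related} discusses the closest work. Complete proofs are in the appendix.

\section{Mathematical formulation of nonlinear sequence modeling problems}
We fix the input dimension $d\ge1$ and the filter length $l\ge2$. The letter $C$ denotes constants that depend only on $d$ and $l$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_p$ for the $L^p$ norm, and $\norm{\cdot}=\norm{\cdot}_2$. The operator, Frobenius and nuclear norms carry the subscripts $\op$, $F$ and $\nuc$.

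\subsubsection{Nonlinear sequence to sequence modeling}
As in the inverse theorem of \cite{jl}, the inputs $x(t)\sim\mathcal N(0,I_d)$, $t\in\Z$, are independent, and errors are measured in mean square. A causal, time-homogeneous relationship has the form $H_t=H(x(t),x(t-1),\dots)$, and we identify it with $H=H_0$. The target space $\cs$ consists of all square-integrable $H$. Each target has a Wiener expansion
\[
H=\sum_\alpha\rho^{(H)}(\alpha)\,\mathrm{He}_\alpha
\]
in orthonormal Hermite polynomials. Here $\alpha$ runs over the finitely supported multi-indices on the coordinates of $x(0),x(-1),\dots$, and $|\alpha|$ denotes the total degree. The terms with $|\alpha|=1$ form the linear targets of \cite{jl}.

Let $\Pi_D$ be the projection onto the terms with $|\alpha|\le D$, and let $E_K$ be the conditional expectation given the last $l^K$ inputs. We call $H$ a \emph{Volterra target of order $D$} if $H=\Pi_DH$. Its memory may be infinite. We call $H$ \emph{regular} if
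\[
\norm H\le1\quad\text{and}\quad\E|\nabla H|^2=\sum_\alpha|\alpha|\,\rho^{(H)}(\alpha)^2\le1 .
\]
Every centered target that is $1$-Lipschitz under $\ell^2$ perturbations of the input is regular. A regular target satisfies $\norm{H-\Pi_DH}\le D^{-1/2}$.

\subsubsection{Dilated convolution architecture}
A network with $K$ layers and $M$ channels is given by $h_0=x$ and
\begin{equation}\label{eq:cnn}
h_{k+1}(t)=\sigma\Big(a_k+\sum_{i=0}^{l-1}W_{k,i}\,h_k(t-il^k)\Big)\in\R^M,\qquad \hat H_t=c_0+c^\top h_K(t),
\end{equation}
for $0\le k<K$, where $\sigma(z)=\max(z,0)$ acts on each coordinate. This is the architecture of \cite{jll} with biases and an affine readout. The weights are arbitrary real numbers. We write $\Hcnn^{(M,K)}$ for this class and measure the cost of a target by
\[
S(H,\eps)=\min\big\{MK:\ \norm{H-\hat H}\le\eps\text{ for some }\hat H\in\Hcnn^{(M,K)}\big\}.
\]
The number of parameters lies between $MK$ and $C(MK)^2$.

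\section{Approximation results}

\subsubsection{Tensor structure of nonlinear targets}
At scale $k$, divide the past into blocks
\[
X_{k,j}=\big(x(-jl^k-i)\big)_{0\le i<l^k},\qquad j\ge0 .
\]
The first $k$ layers of \eqref{eq:cnn} apply the same map to every block. We therefore need to measure how many functions of a block the target uses, counted over all positions together.

A multi-index is \emph{active} on a block if it does not vanish there. The \emph{unfolding} of $H$ at scale $k\ge1$ is the matrix
\begin{equation}
\Gamma_k(H)_{\mu,(j,\beta)}=\rho^{(H)}(\mu^{(j)}+\beta).
\end{equation}
The row index $\mu$ is a nonzero multi-index on a block of length $l^k$, and $\mu^{(j)}$ is its copy on $X_{k,j}$. The column index consists of a position $j\ge0$ and a multi-index $\beta$ that is not active on $X_{k,j}$. For a linear target with filter $\rho$, the nonzero part of $\Gamma_k(H)$ is the reshaped filter $[\rho(jl^k+i)]_{i,j}$.

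Let $V_k$ be the $L^2$ space of one block. We regard the columns of $\Gamma_k(H)$ as centered elements of $V_k$. For a finite-dimensional space $U\subset V_k$ of centered functions, let $Q_U$ be the projection onto $(\R1\oplus U)^\perp$, and let $Q_U^{(j)}$ be its action on block $j$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\norm{Q_U\Gamma_k(H)}_F^2=\sum_{j\ge0}\norm{Q_U^{(j)}H}^2 .
\end{equation}
If every multi-index of $H$ is active on at most $D$ blocks, as is the case for order $D$, the choice $U=\{0\}$ gives
\begin{equation}\label{eq:frob}
\norm{\Gamma_k(H)}_F\le\sqrt D\,\norm H .
\end{equation}

\subsection{Jackson-type and Bernstein-type results}

\subsubsection{Complexity measure}
For a Volterra target $H$, let $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$ be the singular values of $\Gamma_k(H)$, and put
\[
\tail_k(H,R)=\Big(\sum_{i>R}\lambda_{k,i}^2\Big)^{1/2}.
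\]
The square of this number is the minimum of \eqref{eq:parseval} over $\dim U\le R$. For any target, put
\[
\norm H_*=\sup_{k\ge1}\norm{\Gamma_k(H)}_\nuc\in[0,\infty].
\]
Note that $\tail_k(H,R)\le\norm{\Gamma_k(H)}_\nuc/\sqrt R$. We measure spectrum and memory at accuracy $\eps$ by
\begin{align}
C_1(H,\eps)&=\inf\{\norm G_*:\ G\in\cs,\ \norm{H-G}\le\eps\},\\
C_2(H,\eps)&=\min\{K\ge1:\ \norm{H-E_KH}\le\eps\},
\end{align}
and we write $N(H,\eps)=C_1(H,\eps)+C_2(H,\eps)$. The first measure is the value of a convex problem in the Wiener coefficients. The second is the logarithm of the memory length.

As an example, take $d=1$ and $T=l^k$, and consider
\begin{equation}\label{eq:examples}
T^{-1/2}\sum_{i=0}^{T-1}\big(x(-i)^2-1\big)\qquad\text{and}\qquad T^{-1/2}\sum_{i=0}^{T-1}x(-i)\,x(-i-T).
\end{equation}
Every unfolding of the moving energy on the left has rank one. The autocorrelation on the right has $T$ equal singular values at scale $k$. By the results below, at a small fixed accuracy the first target needs size polylogarithmic in $T$, while the second needs a power of $T$.

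\begin{theorem}[Jackson-type]\label{thm:jackson}
Let $H\in\cs$, let $D,K,R\ge1$ be integers, and let $0<\delta\le1$. There is $\hat H\in\Hcnn^{(M,K)}$ with $M\le(R/\delta)^C(2DK)^{CD}$ such that
\[
\norm{H-\hat H}\le\Big(\sum_{k=1}^{K-1}\tail_k(\Pi_DH,R)^2\Big)^{1/2}+\norm{H-\Pi_DE_KH}+\delta\norm H .
\]
\end{theorem}
\begin{proof}
From the leading singular vectors we build at most $DR$ polynomial features at each scale, each multi-affine in the features of the previous scale. One ReLU layer approximates the products. We use the biases to center the resulting errors, so that they cancel across positions. They then add up over the $K$ layers and not over the $l^K$ inputs.
\end{proof}

\begin{theorem}[Bernstein-type]\label{thm:bernstein}
For every $\hat H\in\Hcnn^{(M,K)}$ and every $D\ge1$,
\[
\norm{\Pi_D\hat H}_*\le\big(CDMK^2\log(2MK)\big)^{D/2}\,\norm{\hat H}.
\]
\end{theorem}
\begin{proof}
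A real channel can carry unlimited information, but the later layers can make only limited use of it. A covering argument replaces each hidden vector at scale $k$ by a message of $b\le CDMK^2\log(2MK)$ bits, with the same encoding at all positions. By hypercontractivity, conditioning on a message and then projecting to degree $D$ is an operator of Frobenius norm at most $2(b+1)^{D/2}$. The unfolding factors through this operator, and \eqref{eq:frob} bounds the Frobenius norm of the other factor.
\end{proof}

\begin{remark}
The proof uses the activation only through a bound on a pseudo-dimension. Suppose that each layer is instead computed by at most $s$ arithmetic operations, comparisons and exponentials. That pseudo-dimension is then polynomial in $s$, $M$ and $K$ by \cite[Theorem 8.14]{ab}. So for square-integrable outputs the inequality holds with the factor $(2DsMK)^{CD}$. This covers $\tanh$ units, sigmoid gates and residual connections.
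\end{remark}

The two theorems combine into the following characterization.

\begin{theorem}[Characterization]\label{thm:char}
Let $\norm H\le1$ and $0<\eps\le1/2$, and let $D\ge1$ satisfy $\norm{H-\Pi_DH}\le\eps$. Then
\[
S(H,4\eps)\le\eps^{-C}\big(2D\,N(H,\eps)\big)^{CD},\qquad N(H,2\eps)\le\big(2D\,S(H,\eps)\big)^{CD}.
\]
For regular targets one can take $D=\lceil\eps^{-2}\rceil$.
\end{theorem}

\begin{corollary}\label{cor:iff}
\begin{enumerate}
\item Let $H^{(n)}$ be regular targets and let $s_n\ge2$ be any budgets. Then $S(H^{(n)},\eps)\le s_n^{O_\eps(1)}$ for every $\eps>0$ if and only if $N(H^{(n)},\eps)\le s_n^{O_\eps(1)}$ for every $\eps>0$.
\item If $H\in\cs$ satisfies $S(H,\eps)=O(\eps^{-a})$ as $\eps\to0$ for some $a$, then for every $D$ there is $c>0$ with
\[
\sup_{k\ge1}\tail_k(\Pi_DH,R)=O(R^{-c}),\qquad\norm{H-E_KH}=O(K^{-c}).
\]
For a Volterra target of order $D$, these two conditions are also sufficient.
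\end{enumerate}
\end{corollary}

With $s_n$ equal to the logarithm of the memory length, the first part identifies the Lipschitz targets for which the network size stays polylogarithmic in the memory. The second part identifies the Volterra targets that are approximated at an algebraic rate.

\subsection{Comparison with recurrent architectures}
A \emph{$b$-bit recurrent model}, $b\ge1$, has at most $2^b$ states, an initial state $s(0)$, a measurable update $s(t)=\phi(s(t-1),x(t))$, and a real readout $o$. Its \emph{error} for $H$ is $\limsup_{t\to\infty}\norm{H_t-o(s(t))}$. Nothing is assumed about the stability of $\phi$ or the cost of evaluating it. Multilayer gated networks and selective state space models are therefore included, once their states are stored in finite precision.

\begin{theorem}[Simulation]\label{thm:rnn}
Let $\norm H\le1$, and suppose that a $b$-bit recurrent model has error $\eps\le1$ for $H$. For all $D,K\ge1$ and $0<\delta\le1$ there is $\hat H\in\Hcnn^{(M,K)}$ with $M\le\delta^{-C}(2bDK)^{CD}$ such that
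\[
\norm{H-\hat H}\le\eps+\norm{H-\Pi_DE_KH}+\delta .
\]
\end{theorem}
\begin{proof}
A block induces a transition table with up to $2^b$ entries, which is too large to store. However, the part of the output that is active on a block depends on the block and its past only through the entry and exit states. We apply hypercontractivity once to this pair and once to the entry state alone. This bounds the spectrum of the low-order part of the output, and Theorem~\ref{thm:jackson} applies.
\end{proof}

For a regular target with memory length $T$, we thus match the recurrent error up to any fixed tolerance with depth $O(\log T)$ and width polynomial in $b\log T$. Contractive recurrences need no assumption on precision.

\begin{corollary}\label{cor:stable}
Let $T\ge2$, let $o:\R^m\to\R$ be $1$-Lipschitz, and let $\phi:\R^m\times\R^d\to\R^m$ satisfy
\[
|\phi(s,x)-\phi(s',x')|\le(1-1/T)\,|s-s'|+T^{-1/2}|x-x'| .
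\]
For $0<\eps\le1/2$, the stationary output of this recurrence is within $\eps$ of a network with
\[
K=\big\lceil\log_l\big(T\log(4/\eps)\big)\big\rceil,\qquad M\le\big(m\log(2T)/\eps\big)^{C/\eps^2}.
\]
\end{corollary}

The factor $T^{-1/2}$ sets the scale of the output. With it, the scalar recurrence $s(t)=(1-1/T)s(t-1)+T^{-1/2}x(t)$ has variance between $1/2$ and $1$. The next result shows the limits of these theorems.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item The delay $H=x_1(-T)$ is represented exactly with $M=2$ and $K=\lceil\log_l(T+1)\rceil$. A recurrent model with error at most $1/2$ needs $b\ge3T/16-1$.
\item For $T=l^k$, $k\ge1$, there is a target with $|H|\le1$ for which a recurrent model with $T+2$ states has error zero, while $S(H,1/4)\ge T^{1/4}/C$.
\item For every $q\ge1$ there is $C_q$ with the following property. For each $n\ge2$ there are targets $H,H'$ of norm one and order $2q$, with the same singular values at every scale and the same memory measure, such that
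\[
S(H,1/8)\le C_q\,n^C,\qquad S(H',1/8)\ge n^{q/5}/C_q .
\]
Both satisfy $N(\cdot,1/4)\ge\frac34n^{q/2}$, and both have recurrent models with $b\le C_qn$ and error at most $1/16$.
\end{enumerate}
\end{proposition}

By the first two parts, the simulation cannot be reversed and cannot be extended to all bounded targets. By the third, the exponents in Theorem~\ref{thm:rnn} and in the inverse bound of Theorem~\ref{thm:char} must grow linearly with $D$. No other criterion based on these singular values and the memory avoids this loss. Dividing $H$ and $H'$ by $\sqrt{2q}$ makes them regular, so an exponent of order $\eps^{-2}$ is also necessary for regular targets.

\section{Related works}\label{sec:related}
The closest works are \cite{jll,jl}, from which we take the formulation and the separation into spectrum and memory. Their spectrum comes from the higher-order SVD of a linear filter. On linear targets ours reduces to the unfoldings of the tensor train format \cite{oseledets}, whose approximation classes for tensorized functions are studied in \cite{alinouy}. The link between dilated convolutions and tree tensor decompositions is developed in \cite{cts}. The first step of our Jackson proof is Grasedyck's hierarchical truncation \cite{grasedyck}, with one subspace shared by all nodes of a level. The matrix $\Gamma_k\Gamma_k^\top$ is an analogue of the one-particle density matrix of quantum chemistry \cite{lowdin}.

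For nonlinear targets, Hanson and Raginsky \cite{hr} prove universal approximation by feedforward networks on a sliding window, with a size bound exponential in the window length. Miller and Hardt \cite{mh} truncate a contractive recurrence, and the unrolled network has at least order $T$ steps. These results are uniform over bounded inputs, whereas ours hold in mean square and are polylogarithmic in $T$. Finite automata can be evaluated in logarithmic depth by composing transition tables \cite{lf,liu}, which in general costs width exponential in $b$. Gonzalez et al.\ \cite{gonzalez} evaluate predictable recurrences in parallel time $O(\log^2T)$ by iterated scans, a different model of computation from \eqref{eq:cnn}. Inverse theorems for nonlinear recurrent networks appear in \cite{wll}.

Our inverse argument borrows from communication complexity. Kremer, Nisan and Ron \cite{knr} obtain short messages from VC dimension under product distributions. Lemma~\ref{lem:trace} is a form of the level-$D$ inequality \cite{odonnell}, which was applied to one-way messages in \cite{gkkrw}. Approximate nuclear norms are also a standard source of communication lower bounds \cite{razborov}. To our knowledge, matching forward and inverse theorems for nonlinear dilated networks on nonlinear targets, and the simulation in Theorem~\ref{thm:rnn}, are new.

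\section{Conclusion}
For Lipschitz and Volterra targets, spectrum and memory decide whether a dilated ReLU network can be small. Small recurrent models can approximate only targets with a small spectral measure. Any superpolynomial advantage of recurrence in the sense of Theorem~\ref{thm:rnn} must therefore come from Wiener components of unbounded order, as it does for the recall task in Proposition~\ref{prop:sharp}. Our results concern white Gaussian inputs and a single cycle of dilations, and they determine size only up to polynomial equivalence. Correlated inputs, repeated dilation cycles and exact exponents remain open.

\renewcommand*{\proofname}{Proof}
\appendix
\section{Appendix}

\subsection{Preliminaries}
A function is \emph{homogeneous of degree $i$} if its Wiener expansion has only terms with $|\alpha|=i$. A subspace is \emph{graded} if it is spanned by homogeneous functions. The \emph{pseudo-dimension} of a class of functions is the largest number of points, each with a threshold, on which the class realizes every pattern of exceeding or not exceeding the thresholds. Clipping to an interval does not increase it. We use the following known facts.

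\begin{description}
\item[(F1)] If $p\ge2$ and $g_i$ is homogeneous of degree $i$, then $\norm{\sum_ig_i}_p^2\le\sum_i(p-1)^i\norm{g_i}^2$. In particular $\norm g_p\le(p-1)^{D/2}\norm g$ for $g$ of order $D$ \cite[Chapter 5]{janson}. The case $D=1$ also holds for linear forms in independent uniform signs \cite[Chapter 9]{odonnell}.
\item[(F2)] If $p\ge2$, $a\in\R$ and $\E Y=0$, then $\norm{a+Y}_p^2\le a^2+(p-1)\norm Y_p^2$ \cite{rio}.
\item[(F3)] Consider functions with values in $[-\Lambda,\Lambda]$ that form a class of pseudo-dimension at most $V$. For $0<\theta\le2\Lambda$, a subset that is $\theta$-separated in $L^1$ of a probability measure has at most $e(V+1)(4e\Lambda/\theta)^V$ elements \cite{haussler}.
\item[(F4)] A list of $n$ polynomials of degree at most $q\ge1$ in $w$ variables takes at most $(4enq)^w$ patterns of positive and nonpositive values \cite[Theorem 8.3]{ab}.
\item[(F5)] A polynomial of degree at most $D$ that is bounded by $A$ on $[-L,L]$ has derivative bounded by $D^2A/L$ there (Markov's inequality). By duality, this also holds for polynomials with values in $L^p$.
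\end{description}

\subsection{Proof of the Jackson-type result}
We may assume $\norm H=1$. Put $G=\Pi_DE_KH$. For $k<K$, the matrix $\Gamma_k(G)$ arises from $\Gamma_k(\Pi_DH)$ by setting columns to zero, so its tails are no larger. It suffices to approximate $G$ within $(\sum_{k<K}\tail_k(G,R)^2)^{1/2}+\delta$.

\paragraph{Step 1: shared features.}
For $1\le k<K$, take the first $R$ left singular vectors of $\Gamma_k(G)$, omitting any with singular value zero. Let $Y_k\subset V_k$ be the span of their homogeneous components. Let $Y_K$ be the span of the homogeneous components of $G-\E G$. These spaces are graded, with degrees in $\{1,\dots,D\}$ and dimension at most $DR$.

Let $P_k$ apply the orthogonal projection onto $\R1\oplus Y_k$ in every block of scale $k$. It acts on $V_i$ for each $i\ge k$, fixes constants and preserves degrees. The projections in different blocks commute, so \eqref{eq:parseval} gives $\norm{G-P_kG}\le\tail_k(G,R)$. Every orthogonal projection $P$ satisfies $\norm{G-Pg}^2\le\norm{G-PG}^2+\norm{G-g}^2$. Hence $\tilde G=P_1\cdots P_{K-1}G$ satisfies
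\begin{equation}\label{eq:hsvd}
\norm{G-\tilde G}^2\le\sum_{k=1}^{K-1}\tail_k(G,R)^2 .
\end{equation}

Define $U_k=P_1\cdots P_{k-1}Y_k$. This space is again graded, with degrees in $\{1,\dots,D\}$ and dimension at most $DR$. We have $P_kY_{k+1}\subset(\R1\oplus Y_k)^{\otimes l}$, and $P_1\cdots P_{k-1}$ acts on each of the $l$ factors separately. Thus
\[
U_{k+1}\subset(\R1\oplus U_k)^{\otimes l},\qquad\tilde G-\E G\in U_K .
\]
Let $u_k$ be the vector formed by a homogeneous orthonormal basis of $U_k$. Then $\tilde G=\E G+\ip{\xi_0}{u_K}$ with $|\xi_0|\le1$.

For $1\le i\le k$ there is a multi-affine map $\Phi_{i,k}$ with $u_k=\Phi_{i,k}(u_i)$. Here and below, the argument stands for the list of values on all sub-blocks of scale $i$. Products of basis functions on distinct sub-blocks are orthonormal and homogeneous. Therefore $\Phi_{i,k}$ is unique, and these maps compose across scales. Moreover, $\ip\xi{\Phi_{i,k}}$ has no constant term, its coefficient vector has norm $|\xi|$, and in each of its monomials the degrees of the features sum to at most $D$. In particular, each monomial has at most $D$ factors. We write $\Phi_k=\Phi_{k-1,k}$ for $k\ge2$, and $\Phi_1$ for $u_1$ as a polynomial in $dl$ input coordinates.

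\paragraph{Step 2: a moment bound.}
Let $p\ge4$, to be fixed in Step 5. Let $A_i$ be the diagonal matrix whose entry at a coordinate of $u_i$ of degree $r$ is $(p-1)^{r/2}$. By (F1), $\norm{\ip\xi{u_i}}_p\le|A_i\xi|$.

Suppose that $Z=(Z_j)_j$ consists of independent centered vectors with $\norm{\ip\xi{Z_j}}_p\le3|A_i\xi|$ for all $\xi$. We claim that
\begin{equation}\label{eq:moment}
\norm{\ip\xi{\Phi_{i,k}(Z)}}_p\le(3p)^D|\xi| .
\end{equation}
Write a multi-affine function as $F=F_0+\ip{F_1}{Z_j}$, with $F_0,F_1$ independent of $Z_j$. Apply (F2) conditionally on the other vectors, and then the triangle inequality in $L^{p/2}$. This gives
\[
\norm F_p^2\le\norm{F_0}_p^2+9(p-1)\sum_a(A_i)_{aa}^2\,\norm{F_{1,a}}_p^2 .
\]
Iterating over $j$ bounds $\norm F_p^2$ by a weighted sum of the squared coefficients of $F$. Each factor of degree $r$ contributes $9(p-1)^{1+r}$ to the weight of its monomial. For $F=\ip\xi{\Phi_{i,k}}$ all weights are at most $(3p)^{2D}$, which proves \eqref{eq:moment}.

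\paragraph{Step 3: one ReLU layer for each scale.}
Put
\[
\tau=\frac{\delta}{2KD^2(3p)^D},\qquad L_0=3\sqrt p,\qquad L_k=6p^{D/2}\quad(k\ge1).
\]
There is $B\le R^C(Dp)^{CD}$ such that for each $k$ some ReLU network $\psi_k$, with one hidden layer of at most $B/\tau$ units, satisfies
\begin{equation}\label{eq:gate}
|\psi_k(z)-\Phi_k(z)|\le\tau/2\ \text{ if }|z|_\infty\le L_{k-1},\qquad|\psi_k(z)|\le B\ \text{ for all }z .
\end{equation}
To see this, expand each monomial, with repeated variables allowed, as
\begin{equation}\label{eq:polar}
z_1\cdots z_q=\frac1{2^qq!}\sum_{\chi\in\{\pm1\}^q}\chi_1\cdots\chi_q\,(\chi_1z_1+\dots+\chi_qz_q)^q .
\end{equation}
With $L=L_{k-1}$, replace $t^q$ by its piecewise linear interpolant on $\nu$ equal subintervals of $[-qL,qL]$, extended by constants. The interpolant uses $\nu+1$ units, is bounded by $(qL)^q$, and has error at most $2q(qL)^q/\nu$ on the interval.

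For $k\ge2$ we have $q\le l$, and there are at most $(DR+1)^l$ monomials, with coefficients bounded by $1$. For $k=1$ we have $q\le D$, and there are at most $(dl+1)^D$ monomials. Their coefficients are bounded by $(dl+1)^DD!$, since those of each $\mathrm{He}_\alpha$ are bounded by $D!$. In both cases these quantities, together with $2^q$, $(qL)^q$ and the number of outputs, are at most $R^C(Dp)^{CD}$. Choosing $\nu$ accordingly gives \eqref{eq:gate}.

\paragraph{Step 4: centered errors.}
We define auxiliary features $v_k$, each a function of a block of scale $k$. Let $v_0=x$. With $z$ the list of values of $v_{k-1}$ on the $l$ sub-blocks, put
\[
\zeta_k=\big(\psi_k(z)-\Phi_k(z)\big)\mathbf 1_{\{|z|_\infty\le L_{k-1}\}},\qquad\eta_k=\zeta_k-\E\zeta_k,\qquad v_k=\Phi_k(z)+\eta_k .
\]
Then $|\eta_k|\le\tau$. By induction and the independence of the sub-blocks, every $v_k$ is centered. We prove by induction on $k\ge1$ that
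\begin{equation}\label{eq:close}
\norm{\ip\xi{v_k-u_k}}_p\le\delta|\xi|/2 .
\end{equation}
The vector $\Phi_{i,k}(v_i-\eta_i)$ equals $\Phi_{i-1,k}(v_{i-1})$ for $i\ge2$, and it equals $u_k$ for $i=1$. Hence
\[
v_k-u_k=\eta_k+\sum_{i=1}^{k-1}\big[\Phi_{i,k}(v_i)-\Phi_{i,k}(v_i-\eta_i)\big].
\]
Let $i<k$ and $|t|\le1/\tau$. The values of $v_i-t\eta_i$ on distinct blocks are independent and centered. By the induction hypothesis,
\[
\norm{\ip\xi{v_i-t\eta_i}}_p\le|A_i\xi|+2|\xi|\le3|A_i\xi| .
\]
By \eqref{eq:moment}, the polynomial $t\mapsto\ip\xi{\Phi_{i,k}(v_i-t\eta_i)}$, of degree at most $D$, is bounded in $L^p$ by $(3p)^D|\xi|$ on $[-1/\tau,1/\tau]$. By (F5), its values at $0$ and $1$ differ by at most $D^2\tau(3p)^D|\xi|=\delta|\xi|/(2K)$. The term $\ip\xi{\eta_k}$ obeys the same bound. Summing proves \eqref{eq:close}.

\paragraph{Step 5: the network.}
Let $\hat v_0=x$ and $\hat v_k=\psi_k(\hat v_{k-1})-\E\zeta_k$, and put $\hat H=\E G+\ip{\xi_0}{\hat v_K}$. Take $h_k$ to be the hidden layer of $\psi_k$. Since $\hat v_k$ is affine in $h_k$, this is a network of the form \eqref{eq:cnn} with $M\le B/\tau$.

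Let $\Omega$ be the event that $|v_k|_\infty\le L_k$ on every block of every scale $0\le k<K$ in the receptive field. On $\Omega$ we have $\hat v_k=v_k$ on all blocks, by induction on $k\le K$. By (F1) and \eqref{eq:close}, each coordinate of $v_k$ has $L^p$ norm at most $L_k/3$. Thus $\Prob(\Omega^c)\le(d+DR)\,l^K3^{-p}$. Using \eqref{eq:close} on $\Omega$, and H\"older's inequality with (F1) on $\Omega^c$, we get
\[
\norm{\hat H-\tilde G}\le\delta/2+\big(B+1+3^{D/2}\big)\big((d+DR)\,l^K3^{-p}\big)^{1/4}.
\]
Take $p=C_0(K+D^2+\log(R/\delta))$. The logarithm of the last term is at most $C(K+\log R+D\log(Dp))-p/4$, and $D\log(Dp)\le2D\sqrt p\le2p/\sqrt{C_0}$. For a large constant $C_0$, the last term is therefore at most $\delta/2$.

Finally, $(1+\log(R/\delta))^D\le eD^DR/\delta$, so $M\le B/\tau\le(R/\delta)^C(2DK)^{CD}$. Together with \eqref{eq:hsvd}, this proves Theorem~\ref{thm:jackson}.\qed

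\subsection{Proof of the Bernstein-type result}

\begin{lemma}\label{lem:trace}
On any probability space, let $P$ be the conditional expectation given a random variable with at most $2^b$ values. Let $\Pi$ be the orthogonal projection onto a subspace on which $\norm g_p\le(p-1)^{D/2}\norm g$ for all $p\ge2$. Then $\norm{\Pi P}_F^2\le4(b+1)^D$.
\end{lemma}
\begin{proof}
Let $\mathbf 1_a$ be the indicators of the values, with probabilities $\pi_a>0$. H\"older's inequality gives $\norm{\Pi\mathbf 1_a}\le(p-1)^{D/2}\pi_a^{1-1/p}$. By concavity,
\[
\norm{\Pi P}_F^2=\sum_a\frac{\norm{\Pi\mathbf 1_a}^2}{\pi_a}\le(p-1)^D\sum_a\pi_a^{1-2/p}\le(p-1)^D\,2^{2b/p}.
\]
Take $p=b+2$.\qed
\end{proof}

\begin{lemma}\label{lem:quant}
Let $\hat H\in\Hcnn^{(M,K)}$, $1\le k\le K$, $\Lambda\ge1$ and $0<\eta\le1$. Let $F$ be $\hat H$ clipped to $[-\Lambda,\Lambda]$, and let $n=l^{K-k}$. There is a measurable function $\omega$ of one block, with at most $2^b$ values, such that
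\[
b\le CMK\log(2MK)\big(K+\log(\Lambda/\eta)\big)
\]
and $g=\E[F\mid\omega(X_{k,0}),\dots,\omega(X_{k,n-1})]$ satisfies $\norm{F-g}\le\eta$.
\end{lemma}
\begin{proof}
The output $F$ is a function of the independent, identically distributed vectors $z_j=h_k(-jl^k)$, $0\le j<n$, and $z_j$ is a fixed function of $X_{k,j}$. For $u\in\R^M$, let $F_u(j,z)$ be the value of $F$ when $z_j$ is replaced by $u$.

We bound the pseudo-dimension $V$ of $\{F_u:u\in\R^M\}$ by counting layer by layer, as in \cite{bmm}. Fix $r$ points $(j,z)$ with thresholds. For each point, at most $M$ units in each later layer depend on $u$. On a set of $u$ where the activation patterns of the preceding layers are fixed, the preactivations of these $rM$ units are affine in $u$. By (F4), the next layer splits this set into at most $(4erM)^M$ parts. The same holds for the comparison of the unclipped outputs with the thresholds. There are $K-k+1\le K$ such stages. If all patterns occur, then $2^r\le(4erM)^{MK}$. Hence $V\le CMK\log(2MK)$.

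Give $(j,z)$ the product of the uniform law on positions and the law of $z$. Put $\theta=\eta^2/(2n\Lambda)$, and choose a maximal $\theta$-separated subset of $\{F_u\}$ in $L^1$. By (F3) it has at most $2^b$ elements, with $b$ as stated. Let $\omega(u)$ be the index of the first element within $\theta$ of $F_u$. This is a Borel function of $u$, and through $h_k$ it is a function of a block. If $\omega(u)=\omega(u')$, then $\norm{F_u-F_{u'}}^2\le4\Lambda\theta$.

Let $P^{(j)}$ be the conditional expectation given $\omega(z_j)$ and all $z_i$ with $i\ne j$. These projections commute, and their product maps $F$ to $g$. Let $u,u'$ be copies of $z_0$ that are conditionally independent given a common value of $\omega$. Then
\[
\norm{F-g}^2\le\sum_{j<n}\norm{F-P^{(j)}F}^2=\frac n2\,\E_{u,u'}\norm{F_u-F_{u'}}^2\le2n\Lambda\theta=\eta^2 .
\]
This proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bernstein}]
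Assume $\norm{\hat H}=1$. For $k\ge K$ the unfolding has at most one nonzero column, so its nuclear norm is at most $1$. Fix $k<K$, and apply Lemma~\ref{lem:quant} with
\[
r=(dl^K+1)^D,\qquad\eta=(rD)^{-1/2},\qquad\Lambda=3^DrD .
\]
Then $b\le CDMK^2\log(2MK)$ and $\norm g\le\norm F\le1$.

For $f$ of order $D$ and norm one, H\"older's inequality and (F1) give
\[
|\ip{\hat H-F}f|\le\norm{\hat H}\,\norm f_4\,\Prob(|\hat H|>\Lambda)^{1/4}\le3^{D/2}\Lambda^{-1/2}=\eta .
\]
Thus $\norm{\Pi_D(\hat H-g)}\le2\eta$. The unfolding of this function has at most $r$ nonzero rows, so by \eqref{eq:frob},
\begin{equation}\label{eq:remainder}
\norm{\Gamma_k(\Pi_D(\hat H-g))}_\nuc\le2\eta\sqrt{rD}=2 .
\end{equation}

Let $g'$ consist of the terms of $g$ that are active on at most $D$ blocks. Then $\Pi_Dg'=\Pi_Dg$, and $\norm{\Gamma_k(g')}_F\le\sqrt D$ by \eqref{eq:frob}. By inclusion and exclusion, $g'$ is a linear combination of conditional expectations of $g$ given sets of blocks. It is therefore still a function of the messages $\omega(X_{k,j})$. Consequently every column of $\Gamma_k(g')$ is a function of $\omega$. In other words $\Gamma_k(g')=P\,\Gamma_k(g')$, where $P=\E[\,\cdot\mid\omega]$ on $V_k$.

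Let $J_i$ project $V_k$ onto degree exactly $i$, and let $Z_i$ keep the columns $(j,\beta)$ with $|\beta|\le D-i$. Then
\[
\Gamma_k(\Pi_Dg)=\sum_{i=1}^DJ_iP\,\Gamma_k(g')\,Z_i .
\]
The nuclear norm of a product is at most the product of the Frobenius norms. The Cauchy--Schwarz inequality and Lemma~\ref{lem:trace} now give
\[
\norm{\Gamma_k(\Pi_Dg)}_\nuc\le\sqrt D\sum_{i=1}^D\norm{J_iP}_F\le D\,\Big\lVert\sum_{i=1}^DJ_iP\Big\rVert_F\le2D(b+1)^{D/2}.
\]
Adding \eqref{eq:remainder} and using $2D\le2^D$ completes the proof.\qed
\end{proof}

\subsection{Proof of the characterization}
\begin{proof}[of Theorem~\ref{thm:char}]
Let $N=N(H,\eps)$ and $K=C_2(H,\eps)\le N$. Choose $G$ with $\norm{H-G}\le\eps$ and $\norm G_*\le N$, and put $G'=\Pi_DE_KG$. Then $\norm{H-G'}\le3\eps$ and $\norm{G'}\le2$. For $k<K$, the matrix $\Gamma_k(G')$ is a sum of $D$ submatrices of $\Gamma_k(G)$ padded with zeros, one for each row degree. Hence $\tail_k(G',R)\le DN/\sqrt R$. Theorem~\ref{thm:jackson}, applied to $G'$ with $R=\lceil4KD^2N^2/\eps^2\rceil$ and $\delta=\eps/4$, gives a network within $\eps$ of $G'$. This proves the first bound.

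For the second bound, let $\hat H\in\Hcnn^{(M,K)}$ attain $S(H,\eps)$. It depends on the last $l^K$ inputs, so $C_2(H,2\eps)\le K$. Also $\norm{H-\Pi_D\hat H}\le2\eps$, so $C_1(H,2\eps)\le\norm{\Pi_D\hat H}_*$. Apply Theorem~\ref{thm:bernstein} with $\norm{\hat H}\le2$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:iff}]
The first part follows from Theorem~\ref{thm:char} with $D=\lceil\eps^{-2}\rceil$. For the second, suppose $S(H,\eps)=O(\eps^{-a})$. The memory bound follows from $C_2(H,\eps)\le S(H,\eps)$. For a network $\hat H$ attaining $S(H,\eps)$, \eqref{eq:frob} and Theorem~\ref{thm:bernstein} give
\[
\tail_k(\Pi_DH,R)\le\sqrt D\,\eps+\norm{\Pi_D\hat H}_*/\sqrt R=O(\eps+\eps^{-a'}R^{-1/2})
\]
for some $a'>0$, uniformly in $k$. Choose $\eps=R^{-1/(2a'+2)}$. For the converse, apply Theorem~\ref{thm:jackson} with $K$ of order $\eps^{-1/c}$, $R$ of order $(\sqrt K/\eps)^{1/c}$, and $\delta$ of order $\eps$.\qed
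\end{proof}

\subsection{Proof of the simulation results}
\begin{proof}[of Theorem~\ref{thm:rnn}]
\emph{Step 1: reduction to a stationary state.}
The states form a finite Markov chain. The Ces\`aro averages of their laws $\pi_t$ converge to an invariant law $\pi$. Let $f_a$ be the output after reading a window of $l^K$ inputs from state $a$. Conditioning on the window that ends at time $t\ge l^K$ gives
\[
\Big\lVert E_KH-\sum_a\pi_{t-l^K}(a)f_a\Big\rVert\le\norm{H_t-o(s(t))}.
\]
Averaging over $t$ yields $\norm{E_KH-\sum_a\pi(a)f_a}\le\eps$. In the same way, $\sum_a\pi(a)o(a)^2\le(1+\eps)^2\le4$.

From now on $(s(t),x(t))_{t\in\Z}$ is the two-sided stationary chain with $s(t)\sim\pi$. The inputs after any time are independent of the process up to that time. Put $y=o(s(0))$, so that $\norm y\le2$. Let $\Theta$ be the projection onto polynomials of degree at most $D$ in the last $l^K$ inputs, and put $G=\Theta y=\Pi_D\sum_a\pi(a)f_a$. Then
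\begin{equation}\label{eq:reduce}
\norm{H-G}\le\eps+\norm{H-\Pi_DE_KH},\qquad\norm G\le2 .
\end{equation}

\emph{Step 2: the effect of one block.}
Fix $1\le k<K$. For $0\le j<l^{K-k}$, let $\mathcal K$ be the $L^2$ space of the process up to time $-(j+1)l^k$. By stationarity we identify these spaces for all $j$. The $L^2$ space of the process up to time $0$ is $\mathcal K\otimes V_k\otimes V_k^{\otimes j}$. Its factors are the past of block $j$, the block itself, and the $j$ more recent blocks.

Let $\mathcal S\subset\mathcal K\otimes V_k$ be the space of functions of the entry state $s(-(j+1)l^k)$ and the exit state $s(-jl^k)$. It does not depend on $j$. Let $\Delta$ subtract the mean in $V_k$. Let $F_j$ project $V_k^{\otimes j}$ onto the terms active on at most $D-1$ blocks. Define
\[
w_j=(I\otimes\Delta\otimes F_j)\,y .
\]
The output $y$ is a function of the exit state and the more recent blocks. Its average over block $j$ is a function of the entry state and the more recent blocks. Hence $w_j\in\mathcal S\otimes V_k^{\otimes j}$.

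Next, regard $y$ as a function of the process up to time $-l^K$ and the $l^{K-k}$ independent blocks that follow. Decompose it orthogonally according to its set of active blocks. A component occurs in $w_j$ exactly when $j$ is among its $D$ most recent active blocks. Therefore
\begin{equation}\label{eq:wsum}
\sum_j\norm{w_j}^2\le D\norm y^2\le4D .
\end{equation}

Let $\Pi'$ on $\mathcal K$ and $\Pi''$ on $V_k$ project onto the closed spans of the polynomials of degree at most $D$ in the inputs. Put $A=(\Pi'\otimes\Pi'')P_{\mathcal S}$, where $P_{\mathcal S}$ projects onto $\mathcal S$. Let $U\subset V_k$ be a graded space of centered functions. Then $Q_U^{(j)}$ commutes with $\Theta$, and $Q_U$ commutes with $\Pi''$. The range of the projection $Q_U^{(j)}\Theta$ lies in the range of the projection $\Pi'\otimes Q_U\Pi''\otimes F_j$. Thus
\[
\norm{Q_U^{(j)}G}\le\norm{(\Pi'\otimes Q_U\Pi''\otimes I)\,w_j}\le\norm{(I\otimes Q_U)A}_\op\,\norm{w_j}.
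\]
With \eqref{eq:parseval} and \eqref{eq:wsum}, this gives
\begin{equation}\label{eq:rnntail}
\norm{Q_U\Gamma_k(G)}_F^2\le4D\,\norm{(I\otimes Q_U)A}_\op^2 .
\end{equation}

\emph{Step 3: the choice of $U$.}
Let $P_{\rm in}$ project $\mathcal K$ onto the functions of the entry state, and put $\gamma=4(2b+1)^{2D}$. Lemma~\ref{lem:trace} gives $\norm{\Pi'P_{\rm in}}_F^2\le\gamma$. Applied with $2b$ bits and degree $2D$, it also gives $\norm A_F^2\le\gamma$.

Fix $\theta>0$. Let $L$ project onto the span of the left singular vectors of $\Pi'P_{\rm in}$ with singular value above $\theta$. Its rank is at most $\gamma/\theta^2$. The exit state is determined by the entry state and the block, so $\mathcal S\subset\ran P_{\rm in}\otimes V_k$. It follows that $A=(\Pi'P_{\rm in}\otimes\Pi'')P_{\mathcal S}$ and
\[
\norm{((I-L)\otimes I)A}_\op\le\theta .
\]

The operator $(L\otimes I)A$ has at most $\gamma/\theta^2$ singular values above $\theta$. Each corresponding left singular vector has the form $\sum_i\kappa_i\otimes v_i$, where $(\kappa_i)$ is a basis of $\ran L$ and $v_i\in\ran\Pi''$. Let $U$ be the span of the homogeneous components of positive degree of all these $v_i$. Then $\dim U\le D\gamma^2/\theta^4$. The projection $I\otimes Q_U$ annihilates these singular vectors, so $\norm{(L\otimes Q_U)A}_\op\le\theta$.

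The two parts have orthogonal ranges, and hence $\norm{(I\otimes Q_U)A}_\op^2\le2\theta^2$. By \eqref{eq:rnntail},
\[
\tail_k(G,R)^2\le8D\theta^2\qquad\text{for }R=\lceil D\gamma^2/\theta^4\rceil .
\]
Choose $\theta^2=\delta^2/(32DK)$, and apply Theorem~\ref{thm:jackson} to $G$ with $\delta/4$ in place of $\delta$. The resulting network is within $\delta$ of $G$ and has $M\le\delta^{-C}(2bDK)^{CD}$. Now use \eqref{eq:reduce}.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:stable}]
Translate the state so that $\phi(0,0)=0$. By contraction the stationary state exists, and $\norm{\,|s(t)|\,}_4\le C\sqrt T$. Subtract a constant from $o$ so that the output $H$ is centered. As a function of $x(-i)$, it is Lipschitz with constant $T^{-1/2}(1-1/T)^i$. The squares of these constants sum to at most $1$, so $H$ is regular. Summing only over $i\ge l^K$ gives $\norm{H-E_KH}\le e^{-l^K/T}\le\eps/4$.

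Define a finite-state recurrence $\hat s$ as follows. Apply $\phi$, project onto the ball of radius $r$, and round to an $\eps/(8T)$-net of that ball. The projection is $1$-Lipschitz and moves $s(t)$ by at most $|s(t)|^2/r$. Thus
\[
|\hat s(t)-s(t)|\le(1-1/T)\,|\hat s(t-1)-s(t-1)|+\eps/(8T)+|s(t)|^2/r .
\]
For $r=CT^2/\eps$, this model has error at most $\eps/4$ and $b\le Cm\log(T/\eps)$. Apply Theorem~\ref{thm:rnn} with $D=\lceil16/\eps^2\rceil$ and $\delta=\eps/4$.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Only the first input coordinate is used, and we denote it by $x$.

\paragraph{Part 1.}
Two channels carry $\sigma(x)$ and $\sigma(-x)$, and each layer selects the tap given by the corresponding base-$l$ digit of $T$. For a recurrent model, put $P=\E[\,\cdot\mid s(t)]$. For $1\le i\le T$, the output at time $t+i$ depends only on $s(t)$ and on later inputs. Its squared error is thus at least $1-\norm{Px(t+i-T)}^2$. By Lemma~\ref{lem:trace}, these lower bounds sum to at least $T-4(b+1)$. Letting $t\to\infty$ gives $T/4\ge T-4(b+1)$.

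\paragraph{Part 2.}
Call $t$ a \emph{marker} if $|x(t)|$ exceeds a threshold, chosen so that this has probability $1/T$. The markers are independent of the signs of the inputs. Let $t_*\le0$ be the last marker, and define the recall task
\[
H=\sign x(t_*+T)\cdot\mathbf 1_{\{t_*\le-T\}}.
\]
A counter that is reset at each marker and stores the sign on reaching $T$ has $T+2$ states. Its output is correct from the first marker on, so its error is zero.

Suppose $\norm{H-\hat H}\le1/4$. Append identity layers so that the depth is $K'=\max(K,k)$. Lemma~\ref{lem:quant}, with $\Lambda=1$ and $\eta=1/8$, gives a function $g$ of messages with $b\le C(MK')^3$ bits such that $|g|\le1$ and $\norm{H-g}\le3/8$.

Put $\tilde H=H\,\mathbf 1_{\{t_*>-2T\}}=\sum_{i=0}^{T-1}a_ic_i$. Here $a_i$ is $\sign x(-i)$ times the indicator that block $0$ has no marker, and $c_i$ indicates that the last marker in block $1$ is at $-T-i$. With $\kappa=(1-1/T)^T\in[1/4,1/e]$, we have $\ip H{\tilde H}=\norm{\tilde H}^2=\kappa(1-\kappa)\ge3/16$. Therefore
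\[
\ip g{\tilde H}\ge\norm{\tilde H}\big(\norm{\tilde H}-3/8\big)\ge1/50 .
\]
Append to the message of block $0$ one bit that tells whether it contains a marker, and let $P$ be the corresponding conditional expectation on that block. Lemma~\ref{lem:trace}, applied to linear forms in the signs, gives
\[
\sum_i\norm{Pa_i}^2\le\sum_i\norm{P\sign x(-i)}^2\le4(b+2).
\]
The $c_i$ indicate disjoint events of probability at most $1/T$. Hence
\[
\ip g{\tilde H}=\Big\langle g,\sum_i(Pa_i)c_i\Big\rangle\le\big(4(b+2)/T\big)^{1/2}.
\]
It follows that $T\le C(MKk)^3$, and so $MK\ge T^{1/4}/C$.

\paragraph{Part 3.}
Let $T=l^k$ be the smallest power of $l$ with $T\ge qn$. Choose distinct coordinates $a_{ij}$ in $X_{k,0}$ and $a'_{ij}$ in $X_{k,1}$, for $1\le i\le q$ and $1\le j\le n$. For a sign function $\chi$ on $\{1,\dots,n\}^q$, put
\[
H_\chi=n^{-q/2}\sum_{j_1,\dots,j_q}\chi(j_1,\dots,j_q)\prod_{i=1}^qa_{ij_i}a'_{ij_i}.
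\]
These targets have norm one and order $2q$. The memory tail $\norm{H_\chi-E_KH_\chi}$ is $1$ for $K\le k$ and $0$ for $K>k$.

At a scale at most $k$, each block lies in a single block of scale $k$. The index of a nonzero column then specifies all the $a$ factors or all the $a'$ factors of a monomial, and so determines the monomial. Each column therefore has at most one nonzero entry, and changing $\chi$ only changes the signs of columns. At larger scales there is one nonzero column, of norm one. Thus the singular values do not depend on $\chi$.

The columns of $\Gamma_k(H_\chi)$ at position $0$ contain a diagonal submatrix of size $n^q$ with entries $\pm n^{-q/2}$. If $\norm{G-H_\chi}\le1/4$, the same submatrix of $\Gamma_k(G)$ differs from it by at most $1/4$ in Frobenius norm, and hence by at most $n^{q/2}/4$ in nuclear norm. So $\norm G_*\ge\frac34n^{q/2}$.

A recurrent model can store the last $2T$ inputs after an odd quantization with $C_q$ levels, fine enough to change a product of $2q$ coordinates by at most $1/16$ in $L^2$. By oddness, the errors of distinct monomials are orthogonal. This model has $b\le C_qn$ and error at most $1/16$.

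Let $H$ be the target with $\chi\equiv1$. Then $H=Z_1\cdots Z_q$, where $Z_i=n^{-1/2}\sum_ja_{ij}a'_{ij}$. By (F1), the moments of the $Z_i$ are bounded independently of $n$. With mesh at most $1$, the interpolants built from \eqref{eq:polar} are bounded by $C_q(1+|z|)^q$, and they converge locally uniformly as the interval grows and the mesh shrinks. So one ReLU layer, with width and Lipschitz constant at most $C_q$, approximates the product of the $Z_i$ within $1/16$. The preceding layer approximates each $a_{ij}a'_{ij}$ within $1/(C_q\sqrt n)$ in $L^2$, using $C_qn^C$ units in total. The first $k$ layers copy the inputs. Hence $S(H,1/8)\le C_qn^C$.

Finally, let $H'$ maximize $S(H_\chi,1/8)$ over $\chi$, and let $s$ be the maximum. By the Gilbert--Varshamov bound, there are at least $\exp(n^q/8)$ sign functions at mutual Hamming distance at least $n^q/4$. Their targets are at mutual distance at least $1$. Pad the approximating networks to $M=K=s$, and clip their outputs at $\Lambda=8\cdot9^q$. Clipping moves $H_\chi$ by at most $\norm{H_\chi}_4^2/\Lambda\le1/8$. The clipped networks are therefore $1/2$-separated in $L^2$, and hence $1/(8\Lambda)$-separated in $L^1$.

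These networks have $w\le Cs^3$ parameters. On $r$ inputs, each layer has at most $rsl^s$ preactivations. Once the earlier activation patterns are fixed, they are polynomials of degree at most $s+1$ in the parameters, and so are the outputs. Counting as in Lemma~\ref{lem:quant}, all threshold patterns can occur only if $2^r\le(Crs^2l^s)^{w(s+1)}$. The pseudo-dimension is thus at most $Cs^5$, and (F3) gives $n^q\le C_qs^5$.\qed

\end{document}
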